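\documentclass[12pt,reqno]{amsart}

\usepackage[left=1in, right=1in, top=1.1in, bottom=1.1in]{geometry}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Def}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ka}{\kappa}
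\newcommand{\la}{\lambda}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Filter stability and the $1/f$ threshold]
{On the stability of the nonlinear filter in Gaussian noise with memory, and the $1/f$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear filter of a stationary, absolutely regular signal observed in an independent Gaussian noise with stationary increments. We assume a mild nondegeneracy of the noise spectrum and a matching local regularity of the sensor output. We prove that the filter is stable in total variation whenever the power spectrum of the noise diverges faster than $1/f$ at the origin. This includes fractional Brownian motion with any Hurst parameter, and requires neither a mixing rate nor observability. The threshold is sharp: in $1/f$ noise, we exhibit a uniformly ergodic Markov signal with a scalar observation whose filter is stable below a critical sensor gain and unstable above it. As an application, we obtain the stability of nonlinear anticipative filters when the joint law of the initial state and the noise is absolutely continuous with respect to the product of its marginals.
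\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The object of nonlinear filtering is to estimate a hidden signal $X$ from an $\RR^d$-valued observation of the form
\begin{equation}\label{eq:model}
Z_t=\int_0^t h(X_s)\,ds+N_t ,
\end{equation}
where $h$ is a sensor function and $N$ is a noise. The filter $\pi_t$ is the conditional law of $X_t$ given $(Z_s)_{0\le s\le t}$. It depends on the law of the initial state and on the way this state is coupled with the noise. These data are seldom known, so it is important to decide whether the filter forgets them.

When $N$ is a Brownian motion, this question goes back to Kunita \cite{Ku}, following Blackwell's work \cite{Bl} on finite chains. Kunita's argument exchanges an intersection and a supremum of $\sigma$-fields, which is not legitimate in general \cite{vH12}. Van Handel \cite{vH09} justified the exchange for Markov signals which are ergodic in total variation, and Tong and van Handel \cite{TvH} extended his theorem to absolutely regular signal-observation pairs and to many infinite dimensional signals. Rebeschini and van Handel \cite{RvH} then found that stability can undergo a phase transition if the observation itself is infinite dimensional.

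Much less is known when the noise has memory. Filtering equations for fractional and Volterra noises can be found in \cite{CD,XZ,CCI}. The large time limit of the error is computed for linear fractional systems in \cite{ACKM}, where it is pointed out that the nonlinear asymptotic theory does not apply to fractional noises. Lin, Liu and Tindel \cite{LLT} derive filters for a noise correlated with the initial state and for Volterra observations, and prove stability for linear systems in which this correlation stops after a finite time. The difficulty in the nonlinear case is easy to see for a fractional Brownian motion with $H\ne\frac12$. By self-similarity, the dependence between its increments on $(-\infty,0]$ and on $[t,\infty)$ is the same for all $t>0$. Hence the signal-observation pair is never absolutely regular, however fast the signal mixes.

In this paper we determine how much memory the noise may have if every ergodic signal is to have a stable filter. We let \eqref{eq:model} run over $t\in\RR$ and work under two hypotheses.

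\begin{hyp}\label{hyp:noise}
The process $N$ is continuous, centered and Gaussian, with $N_0=0$. Its coordinates are independent, and for every compactly supported step function $\varphi$,
\[
\EE\Big(\int\varphi\,dN^i\Big)^2=\frac1{2\pi}\int_\RR|\hat\varphi(\om)|^2g(\om)\,d\om ,
\]
where $g\ge0$ is even and $g(\om)/(1+\om^2)$ is integrable. For some $c>0$ and $\ka\in[0,\frac12)$,
\[
g(\om)\ge c|\om|^{-2\ka}\quad\text{for }|\om|\ge1,\qquad\text{and}\qquad \int_0^1\frac{\om^2}{g(\om)}\,d\om<\infty .
\]
\end{hyp}

The power spectrum of $N$ itself is $g(\om)/\om^2$. Fractional Brownian motion corresponds to $g(\om)=c_H|\om|^{1-2H}$ and $\ka=(H-\frac12)^+$. The case $g(\om)\asymp|\om|$ near $0$ is that of $1/f$, or flicker, noise. Below we write $\|u\|_\ka^2=\frac1{2\pi}\int|\hat u|^2(1+\om^2)^\ka d\om$ for functions, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for measures.

\begin{hyp}\label{hyp:signal}
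The signal $X$ is a stationary c\`adl\`ag process in a Polish space $E$, independent of $N$. It is absolutely regular, that is,
\[
\beta(t):=\big\|\Law(X_{\le0},X_{\ge t})-\Law(X_{\le0})\otimes\Law(X_{\ge t})\big\|\longrightarrow0\quad\text{as }t\to\infty.
\]
The function $h:E\to\RR^d$ is Borel, and $U_t:=h(X_t)$ satisfies $\EE\|U\one_{(0,1]}\|_\ka^2<\infty$.
\end{hyp}

For a Markov signal, absolute regularity is the ergodicity assumption of \cite{vH09}. The last condition reduces to $\EE|U_0|^2<\infty$ when $\ka=0$. It holds for every $\ka<\frac12$ if in addition $\EE|U_t-U_0|^2\le Ct$ for $t\in[0,1]$, as is the case for finite chains and for the usual diffusions with a Lipschitz sensor. We use the following strong form of stability: being told the entire past of the signal and of the noise is eventually useless.

\begin{Def}\label{def:stable}
The filter is called \emph{stable} if
\[
\delta_t:=\EE\big\|\PP(X_t\in\cdot\mid X_s,\,s\le0;\ Z_s,\,s\le t)-\pi_t\big\|\longrightarrow0\quad\text{as }t\to\infty .
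\]
\end{Def}

Our results are expressed through the quantities
\begin{equation}\label{eq:energy}
\ce(L)=\int_0^1\frac{\min(1,L^2\om^2)}{g(\om)}\,d\om,\qquad \fe=\liminf_{L\to\infty}\frac{\ce(L)}{\log L}.
\end{equation}
Under Hypothesis \ref{hyp:noise} they can be summarized as follows.

\smallskip\noindent
\emph{(i)} If $\fe=0$, the filter is stable for every signal and sensor satisfying Hypothesis \ref{hyp:signal}, and Kunita's exchange of $\sigma$-fields is valid (Theorem \ref{thm:main}). This holds whenever $g(\om)/|\om|\to\infty$ at the origin, in particular for fractional Brownian motion with any $H\in(0,1)$.

\smallskip\noindent
\emph{(ii)} For $1/f$ noises such as $g(\om)=|\om|/(1+|\om|)$, a uniformly ergodic Markov signal with a scalar sensor of gain $\la$ has a critical gain $\la_c\in(0,\infty)$. Its filter is stable for $\la<\la_c$ and unstable for $\la>\la_c$ (Theorem \ref{thm:phase}). Memory thus produces with a single observation channel the phenomenon which \cite{RvH} obtains with infinitely many.

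\smallskip\noindent
\emph{(iii)} Suppose that $g(\om)\le C(1+|\om|)^\alpha$ for some $\alpha<1$, and that $g(\om)/|\om|$ has a limit in $[0,\infty]$ at the origin. Then all the models of Hypothesis \ref{hyp:signal} have a stable filter if and only if this limit is infinite (Corollary \ref{cor:iff}).

\smallskip\noindent
\emph{(iv)} Let $\fe=0$, and let the signal be Markov, ergodic and locally regular from every starting point. If the law of $(X_0,N)$ is absolutely continuous with respect to the product of its marginals, then the anticipative filter merges with the classical filter started from any prior (Corollary~\ref{cor:ant}).

\smallskip
These results are qualitative, and we obtain no rate of convergence. The proofs rest on three arguments.

\smallskip\noindent
\emph{(a)} We first show that, given the observations, the remote past of the signal says nothing about the sensor output $U$. This follows from a comparison of information rates and a deconvolution. Such arguments are used for memoryless noise in \cite{COC,vH08} and \cite[Section 4]{RvH}.

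\smallskip\noindent
\emph{(b)} If the filter were unstable, step (a) would provide distinct phases of $X$ with the same output. We join two of them by a wall. Since the output changes only near the wall, the cost in relative entropy on a window of length $L$ is of order $\ce(L)$. On the other hand, the wall can be placed at $L$ distinguishable positions. This is the entropy-energy mechanism of Thouless \cite{Th} and Simon and Sokal \cite{SS} for Ising chains. Here neither the Hamiltonian nor the phases are explicit, and we locate the wall with the discrete Hilbert transform.

\smallskip\noindent
\emph{(c)} For instability, we reconstruct a $1/f$ noise from a corrupted version of its values modulo one. The closest results we know are those of Garban and Sep\'ulveda \cite{GS} on the planar free field and of Fr\"ohlich and Zegarlinski \cite{FZ} on the discrete Gaussian chain. We add a second dimension, as is done in a different way in \cite{Ga}, and apply a Peierls argument for minimal weight decoding of the kind used in \cite{DKLP}.

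\begin{notation}
We realize $(X,Z)$ on its canonical space, with time shifts $\theta_t$, the path $Z$ being identified with its increments. For an interval $I$, the $\sigma$-field $\cx_I$ is generated by $(X_t)_{t\in I}$, while $\cz_I$ and $\cn_I$ are generated by the increments of $Z$ and $N$ on $I$. We write $\cx=\cx_\RR$, $\cx_{\le t}=\cx_{(-\infty,t]}$, and so on. These $\sigma$-fields are not completed. The law of $X_0$ is $\rho$. The output $U$ is seen as an element of $L^2_{\rm loc}$, and $\int D$ denotes a primitive of a function $D$. Hypotheses \ref{hyp:noise} and \ref{hyp:signal} are in force throughout.
\end{notation}

\section{Two estimates for the observation channel}

In this section we measure the cost of a local change of the output, and the information that the channel can carry. Recall that for $\ka>0$, the quantity $\|u\|_\ka^2$ is comparable to $\|u\|_{L^2}^2+\iint|u(s)-u(t)|^2|s-t|^{-1-2\ka}ds\,dt$. This gives the sufficient condition mentioned after Hypothesis \ref{hyp:signal}. Since at most two unit intervals contribute to $u(s)-u(t)$, it also gives
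\begin{equation}\label{eq:blocks}
\|u\|_\ka^2\le C\sum_{k\in\ZZ}\|u\one_{(k,k+1]}\|_\ka^2 .
\end{equation}

When $1/g$ is not integrable at $0$, a local change of drift may be singular on the whole line. On a half-line it can be compensated on the unobserved side.

\begin{lemma}\label{lem:CM}
Let $D$ be a deterministic function vanishing outside $[-n,0]$, with $\|D\|_\ka<\infty$, and set $q=\int_\RR D_s\,ds$. Let $L\ge1$ and $0\le\ell\le L$. Then the increments of $N+\int D$ and of $N$ on $(-\infty,\ell]$ have equivalent laws, and the relative entropy of the former with respect to the latter is at most
\[
C_1|q|^2\ce(L)+C_{n,g}\|D\|_\ka^2 ,
\]
where $C_1$ is an absolute constant. Their increments on $[-n,\infty)$ also have equivalent laws.
\end{lemma}

\begin{proof}
The function $u=D-q\one_{(\ell,\ell+1]}$ coincides with $D$ on $(-\infty,\ell]$, and
\[
|\hat u(\om)|\le n|\om|\,\|D\|_{L^1}+2|q|\min(1,L|\om|).
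\]
We use this bound for $|\om|\le1$, and the bound $1/g\le C|\om|^{2\ka}$ for $|\om|\ge1$. This yields
\[
\frac1{4\pi}\int\frac{|\hat u|^2}{g}\,d\om\le C_1|q|^2\ce(L)+C_{n,g}\|D\|_\ka^2 .
\]
By the Cameron--Martin theorem, $N+\int u$ and $N$ have equivalent laws, with relative entropy at most the left side. The last assertion follows by reversing time.
\end{proof}

We denote by $I(\cdot\,;\cdot\mid\cdot)$ the conditional mutual information of random elements of Polish spaces, or of the $\sigma$-fields they generate. It is the relative entropy of the joint law with respect to the conditionally independent one, and it satisfies the chain rule. It is also the supremum of its values over finite partitions of the first two arguments; see \cite{Wy}. By martingale convergence, this last property implies
\begin{equation}\label{eq:lsc}
I(\ca;\mathcal B\mid\mathcal C)\le\liminf_{k\to\infty} I(\ca;\mathcal B\mid\mathcal C_k)\qquad\text{if }\mathcal C_k\uparrow\mathcal C .
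\end{equation}
For $\ep\in(0,1]$ set $\Lambda(\ep)=\int_0^1\log^+(\ep/g)\,d\om$. Since $\log^+(1/g)\le\om^2/g+\log(1/\om^2)$ on $(0,1]$, the function $\Lambda$ is finite and $\Lambda(\ep)\to0$ as $\ep\to0$.

\begin{lemma}\label{lem:info}
Let $T\ge1$ be an integer, and let $D$ be a random function vanishing outside $[0,T]$ and independent of $N$. Let $Y$ denote the increments of $N+\int D$ on $[0,T]$. Then for all $\ep\in(0,1]$,
\[
I(D;Y)\le C\ep^{-1}\EE\|D\|_\ka^2+CT\Lambda(\ep),
\]
where $C$ depends only on $g$, $\ka$ and $d$.
\end{lemma}

\begin{proof}
The coordinates of $N$ are independent, so $I(D;Y)\le\sum_iI(D^i;Y^i)$ and we may take $d=1$. It suffices to bound the information between $D$ and $(\int\varphi\,dY)_{\varphi\in V}$, where $V$ is a finite dimensional space of step functions on $[0,T]$.

Let $g_\ep=\max(g,\ep)$ on $[-1,1]$ and $g_\ep=g$ elsewhere, so that $g_\ep\ge c\,\ep(1+\om^2)^{-\ka}$. Choose a basis $(\varphi_j)$ of $V$ which is orthonormal for the form $\frac1{2\pi}\int|\hat\varphi|^2g_\ep$ and orthogonal for the form $\frac1{2\pi}\int|\hat\varphi|^2g$. The covariance matrix $\Sigma$ of the variables $\int\varphi_j\,dN$ is then diagonal, and $\Sigma\le\mathrm{Id}$. Bessel's inequality gives, for every complex function $u$,
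\begin{equation}\label{eq:bessel}
\sum_j|\langle u,\varphi_j\rangle_{L^2}|^2\le\frac1{2\pi}\int\frac{|\hat u|^2}{g_\ep}\,d\om\le C\ep^{-1}\|u\|_\ka^2 .
\end{equation}
Let $A$ be the matrix of second moments of the variables $\langle D,\varphi_j\rangle_{L^2}$. Since Gaussian laws maximize entropy, the information to be estimated is at most
\[
\tfrac12\log\det(\Sigma+A)-\tfrac12\log\det\Sigma\le\tfrac12\operatorname{tr}A-\tfrac12\sum_j\log\Sigma_{jj}.
\]
By \eqref{eq:bessel}, $\operatorname{tr}A\le C\ep^{-1}\EE\|D\|_\ka^2$. Next, take $u(t)=e^{\ii\om t}\one_{(0,T]}(t)$ in \eqref{eq:bessel}. Together with \eqref{eq:blocks}, this gives $\sum_j|\hat\varphi_j(\om)|^2\le CT/\ep$ for $|\om|\le1$. Jensen's inequality for the probability measures $\frac1{2\pi}|\hat\varphi_j|^2g_\ep\,d\om$ now shows that
\[
-\sum_j\log\Sigma_{jj}\le\frac1{2\pi}\int\sum_j|\hat\varphi_j|^2\,g_\ep\log\frac{g_\ep}{g}\,d\om\le CT\Lambda(\ep),
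\]
because the integrand vanishes unless $|\om|\le1$ and $g_\ep(\om)=\ep$.
\end{proof}

\section{The conditional tail $\sigma$-field}

This section is devoted to the $\sigma$-fields
\[
\cg_t=\bigcap_{n\ge1}\big(\cx_{\le-n}\vee\cz_{\le t}\big).
\]
We first relate them to stability, and then show that they carry no extra information about the output. No assumption on $\fe$ is made here.

\subsection{A criterion for stability}

\begin{lemma}\label{lem:crit}
The filter is stable if and only if $\EE[f(X_0)|\cg_0]=\EE[f(X_0)|\cz_{\le0}]$ for every bounded Borel function $f$.
\end{lemma}

\begin{proof}
Write $\Pi(\ca)=\PP(X_0\in\cdot\mid\ca)$ and $\ca_t=\cx_{\le-t}\vee\cz_{\le0}$. By stationarity, $\delta_t=\EE\|\Pi(\ca_t)-\Pi(\cz_{[-t,0]})\|$. It is thus enough to prove
\begin{equation}\label{eq:tv}
\EE\|\Pi(\ca_t)-\Pi(\cg_0)\|\to0,\qquad\EE\|\Pi(\cz_{[-t,0]})-\Pi(\cz_{\le0})\|\to0 .
\end{equation}
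Fix $n$. The $\sigma$-field $\ca_n$ is generated by $X_{\le-n}$ and by the increments $Y$ of $N+\int U\one_{(-n,0]}$ on $(-\infty,0]$. By Lemma \ref{lem:CM}, the law of $Y$ given $X$ is equivalent to $\Law(N_{\le0})$. Hence
\[
\Law(X_0,X_{\le-n},Y)\sim\Law(X_0,X_{\le-n})\otimes\Law(N_{\le0}),
\]
and the same holds with $X_0$ removed. Moreover, outside a set of probability at most $\beta(n)$, the law of $(X_0,X_{\le-n})$ is absolutely continuous with respect to $\rho\otimes\Law(X_{\le-n})$. Therefore the joint law of $X_0$ and $\ca_n$ is the sum of a measure with a density $p(x,\cdot)$ with respect to $\rho\otimes\PP$, and of a positive measure of mass at most $\beta(n)$.

For every $\ca\subset\ca_n$, it follows that $\Pi(\ca)(dx)$ is the sum of $\EE[p(x,\cdot)|\ca]\,\rho(dx)$ and of a random positive measure of mean mass at most $\beta(n)$. Along monotone families of $\sigma$-fields, these densities converge in $L^1(\rho\otimes\PP)$, by martingale convergence and dominated convergence in $x$. The upper limits in \eqref{eq:tv} are thus at most $2\beta(n)$, and $n$ is arbitrary.
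\end{proof}

Next we check that Definition \ref{def:stable} implies insensitivity to a wrong initialization. A law $\PP'$ for $(X_t,Z_t)_{t\ge0}$ is called \emph{admissible} if the mass of its singular part with respect to $\PP$ on $\cx_{\ge s}\vee\cz_{\ge0}$ tends to $0$ as $s\to\infty$.

\begin{lemma}\label{lem:change}
Assume that the filter is stable and that $\PP'$ is admissible. Let $\pi'_t$ be the filter computed under $\PP'$. Then $\EE'\|\pi'_t-\pi_t\|\to0$, for any version of $\pi_t$ as a function of the observations.
\end{lemma}

\begin{proof}
Set $\Delta_t(\PP')=\EE'\|\pi'_t-\pi_t\|$. We have
\[
\Delta_t(\PP')=\sup_{0\le F\le1}\EE'\Big[F(Z_{[0,t]},X_t)-\int F(Z_{[0,t]},x)\,\pi_t(dx)\Big].
\]
For $t\ge s$, this is a $2$-Lipschitz function of $\PP'$ for the total variation distance on $\cx_{\ge s}\vee\cz_{\ge0}$. By admissibility and approximation in $L^1(\PP)$, we may therefore assume that $\PP'=\Phi\,\PP$, with $\Phi$ bounded and $\cx_{\le k}\vee\cz_{\le k}$-measurable for some $k\ge0$. For $t\ge k$ we then get
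\[
\Delta_t(\PP')\le\|\Phi\|_\infty\,\EE\big\|\PP(X_t\in\cdot\mid\cx_{\le k}\vee\cz_{\le t})-\pi_t\big\|\le2\|\Phi\|_\infty\,\delta_{t-k},
\]
where the last step uses stationarity and $\cz_{[k,t]}\subset\cz_{[0,t]}\subset\cx_{\le k}\vee\cz_{\le t}$.
\end{proof}

\subsection{Conditional independence of the output}

We begin by showing that the remote past of the signal does not help to predict the observations.

\begin{lemma}\label{lem:rate}
The number $R=I(\cx;\cz_{[0,1]}\mid\cz_{\le0})$ is finite, and $c_n=I(\cx_{\le-n};\cz_{[0,1]}\mid\cz_{\le0})$ decreases to $0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Throughout the proof $T$ is an integer.

\smallskip\noindent\emph{Step 1: Removing the past observations.}
By the chain rule and stationarity,
\[
I(\cx;\cz_{[0,T]})=\sum_{k=0}^{T-1}I(\cx;\cz_{[0,1]}\mid\cz_{[-k,0]}).
\]
The left side is $O(T)$ by Lemma \ref{lem:info} and \eqref{eq:blocks}. Hence \eqref{eq:lsc} shows that $R<\infty$ and that $TR\le I(\cx;\cz_{[0,T]})+o(T)$. The chain rule also gives
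\[
\sum_{n=0}^{T-1}c_n=I(\cx_{\le0};\cz_{[0,T]}\mid\cz_{\le0})=TR-I(\cx;\cz_{[0,T]}\mid\cx_{\le0}\vee\cz_{\le0}).
\]
Now $\cx_{\le0}\vee\cz_{\le0}=\cx_{\le0}\vee\cn_{\le0}$ up to null sets, and $N$ is independent of $X$. The subtracted term is therefore equal to
\[
I(\cx;\cz_{[0,T]}\vee\cn_{\le0}\mid\cx_{\le0})\ge I(\cx;\cz_{[0,T]}\mid\cx_{\le0})=I(\cx;\cz_{[0,T]})-I(\cx_{\le0};\cz_{[0,T]}).
\]
Gathering these relations, we obtain
\begin{equation}\label{eq:sumc}
\sum_{n=0}^{T-1}c_n\le I(\cx_{\le0};\cz_{[0,T]})+o(T).
\end{equation}

\smallskip\noindent\emph{Step 2: Coupling.}
Fix $m\ge1$. Berbee's lemma \cite{Be} provides a copy $X^*$ of $X_{\ge m}$ which is independent of $\cx_{\le0}$ and differs from $X_{\ge m}$ with probability $\beta(m)$. We take $(X,X^*)$ independent of $N$. For $T>m$, set $D=U\one_{(0,T]}-h(X^*)\one_{(m,T]}$, and define $Y$ as in Lemma \ref{lem:info}. Given $X^*$, observing $Z$ on $[0,T]$ is the same as observing $Y$. Thus
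\[
I(\cx_{\le0};\cz_{[0,T]})\le I(\cx_{\le0};Y\mid X^*)\le I(D;Y\mid X^*).
\]
Let $S=\|U\one_{(0,1]}\|_\ka^2$ and $r_m=\inf_{M>0}\{M\beta(m)+\EE[S\one_{S>M}]\}$, so that $r_m\to0$. By \eqref{eq:blocks}, $\EE\|D\|_\ka^2\le Cm\,\EE S+CTr_m$. Applying Lemma \ref{lem:info} conditionally on $X^*$, we get
\[
\limsup_{T\to\infty}\frac1T\,I(\cx_{\le0};\cz_{[0,T]})\le C\ep^{-1}r_m+C\Lambda(\ep).
\]
Let $m\to\infty$ and then $\ep\to0$. The right side of \eqref{eq:sumc} is thus $o(T)$. Since $(c_n)$ is nonincreasing, the proof is complete.
\end{proof}

A finite stretch of observations can be exchanged with the intersection defining $\cg_0$.

\begin{lemma}\label{lem:finite}
For every integer $s<0$ we have $\cg_0=\cg_s\vee\cz_{\le0}$ up to $\PP$-null sets.
\end{lemma}

\begin{proof}
Let $\QQ$ be the law on $\cx\vee\cz_{\le0}$ which agrees with $\PP$ on $\cx\vee\cz_{\le s}$ and on $\cz_{\le0}$, and under which $\cx$ and $\cz_{[s,0]}$ are independent given $\cz_{\le s}$. Since $I(\cx;\cz_{[s,0]}\mid\cz_{\le s})=|s|R<\infty$, we have $\PP\ll\QQ$. Let $a$ be bounded and $\cx\vee\cz_{\le s}$-measurable, and let $b$ be bounded and $\cz_{[s,0]}$-measurable. Then
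\[
\EE_\QQ[ab\mid\cx_{\le-n}\vee\cz_{\le0}]=b\,\EE_\QQ[a\mid\cx_{\le-n}\vee\cz_{\le s}],
\]
and so $\EE_\QQ[ab|\cg_0]=b\,\EE_\QQ[a|\cg_s]$. The products $ab$ span a dense subspace of $L^1(\QQ)$. Hence every set of $\cg_0$ differs from a set of $\cg_s\vee\cz_{\le0}$ by a $\QQ$-null set, which is also $\PP$-null. The other inclusion is clear.
\end{proof}

We can now remove the noise. Its prediction from the past prevents a direct deconvolution, and we get rid of that prediction by starting from a remote time.

\begin{prop}\label{prop:output}
The path $(U_t)_{t\in\RR}$ is independent of $\cg_0$ given $\cz_{\le0}$.
\end{prop}

\begin{proof}
Let $s<0$ and $L\ge1$ be integers. For $n\ge|s|$ we have $I(\cx_{\le-n};\cz_{[s,s+L]}\mid\cz_{\le s})\le Lc_{n+s}$, which tends to $0$ as $n\to\infty$. By Pinsker's inequality and reverse martingale convergence,
\begin{equation}\label{eq:pred}
\cz_{\ge s}\text{ is independent of }\cg_s\text{ given }\cz_{\le s}.
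\end{equation}
For an $\RR^d$-valued step function $\varphi$ with compact support in $[s,\infty)$, write $Z(\varphi)=\int\varphi\cdot dZ$, $N(\varphi)=\int\varphi\cdot dN$, and
\[
Z(\varphi)=M_s(\varphi)+B_s(\varphi),\qquad M_s(\varphi)=\langle U,\varphi\rangle_{L^2}+\EE[N(\varphi)|\cn_{\le s}].
\]
Both terms are linear in $\varphi$. The first is $\cx\vee\cn_{\le s}$-measurable, and the second is Gaussian and independent of this $\sigma$-field. If $\chi$ is a step function on $[s,0]$ and $\ca\subset\cx\vee\cn_{\le s}$, then
\[
\EE\big[e^{\ii M_s(\varphi)+\ii Z(\chi)}\,\big|\,\ca\big]
=\frac{\EE\,e^{\ii B_s(\chi)}}{\EE\,e^{\ii B_s(\varphi+\chi)}}\;\EE\big[e^{\ii Z(\varphi+\chi)}\,\big|\,\ca\big].
\]
By \eqref{eq:pred}, the right side is the same for $\ca=\cg_s$ and for $\ca=\cz_{\le s}$. Therefore $\sigma(M_s(\varphi))\vee\cz_{[s,0]}$ is independent of $\cg_s$ given $\cz_{\le s}$. Conditioning further on $\cz_{[s,0]}$ and using Lemma \ref{lem:finite}, we find
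\begin{equation}\label{eq:Ms}
\EE[e^{\ii M_s(\varphi)}|\cg_0]=\EE[e^{\ii M_s(\varphi)}|\cz_{\le0}].
\end{equation}

By Krein's theorem (see \cite{DM}), a stationary Gaussian process whose spectral density $w$ satisfies $\int(1+\om^2)^{-1}\log w\,d\om>-\infty$ has a trivial remote past. This applies to $V_t=\int_{-\infty}^te^{r-t}dN_r$, for which $w$ is proportional to $g/(1+\om^2)$. Since $dN=dV+V\,dt$, the $\sigma$-field $\bigcap_s\cn_{\le s}$ is trivial. Hence $M_s(\varphi)\to\langle U,\varphi\rangle_{L^2}$ in $L^2$ as $s\to-\infty$. Passing to the limit in \eqref{eq:Ms}, for every compactly supported step function $\varphi$, proves the proposition.
\end{proof}

\section{Asymptotic stability: Above the $1/f$ threshold}

In this section we pass from the output to the signal. We first bound the effect of a local modification of the output on the distant future.

\begin{Def}\label{def:wall}
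A \emph{wall} is a c\`adl\`ag process $\tilde X$, defined on an extension of the probability space, with the following properties for some integer $n$.

\noindent(i) The pair $(X,\tilde X)$ is independent of $N$, and $\tilde X=X$ on $(-\infty,-n]$.

\noindent(ii) The function $D=h(X)-h(\tilde X)$ vanishes a.e.\ outside $[-n,0]$, and $\EE\|D\|_\ka^2<\infty$.

\noindent(iii) The law of $\tilde X$ has finite relative entropy with respect to the law of $X$.

\noindent The \emph{charge} of the wall is $q=\int_\RR D_s\,ds$.
\end{Def}

In the next lemma, $Z$ is always the observation generated by the original signal $X$.

\begin{lemma}\label{lem:wall}
Assume that $\fe<\infty$, and let $\tilde X$ be a wall. Let $\xi$ be an $\cx_{\le0}\vee\cz_{\le0}$-measurable function on the canonical space with $|\xi|\le1$, and set $\xi_j=\xi\circ\theta_j$ for $j\in\ZZ$. Then, with an absolute constant $C_0$,
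\[
\EE\,\xi(X,Z)-\limsup_{j\to\infty}\EE\,\xi_j(\tilde X,Z)\le C_0\,\fe\,\EE|q|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the left side is positive, and we fix $a>0$ strictly smaller than it. Let $L$ be a large integer. For $y\in\{1,\dots,L\}$, let $\PP_y$ be the law of $\theta_{-y}(\tilde X,Z)$, and set
\[
H_y=\sum_{1\le j\le L,\ j\ne y}\frac{\xi_j}{y-j}.
\]
The terms $O(1)$ below are uniform in $L$ and $y$.

\smallskip\noindent\emph{Step 1: Exponential moments under $\PP$.}
The discrete Hilbert transform, with kernel $(y-j)^{-1}\one_{j\ne y}$, has norm at most $Cp$ on $\ell^p(\ZZ)$ for $p\ge2$; see \cite{BK} for the exact norm. Thus $\sum_y|H_y|^p\le(Cp)^pL$ pointwise. Expanding the hyperbolic cosine, we find an absolute constant $c_0>0$ such that $\sum_{y=1}^Le^{c_0H_y}\le4L$. We can therefore choose an integer $y\in[L/3,2L/3]$ with
\[
\EE\,e^{c_0H_y}\le16 .
\]

\smallskip\noindent\emph{Step 2: The mean under $\PP_y$.}
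We have $\EE_y\xi_j=\EE\,\xi_{j-y}(\tilde X,Z)$. This equals $\EE\xi$ when $j\le y-n$, and it is at most $\EE\xi-a$ when $j-y$ exceeds a fixed constant. Since $\sum_{j\ne y}(y-j)^{-1}=O(1)$ for our choice of $y$, we get
\[
\EE_yH_y\ge a\log L-O(1).
\]

\smallskip\noindent\emph{Step 3: Relative entropy.}
Observe that $Z-\int h(\tilde X)=N+\int D$. We apply the chain rule for relative entropy, its convexity, and Lemma \ref{lem:CM} with $\ell=L-y$. They show that the relative entropy of $\PP_y$ with respect to $\PP$ on $\cx\vee\cz_{\le L}$ is at most $C_1\EE|q|^2\,\ce(L)+O(1)$.

\smallskip
By the entropy inequality, $c_0\EE_yH_y$ is bounded by this relative entropy plus $\log\EE\,e^{c_0H_y}$. Hence
\[
c_0\,a\log L\le C_1\EE|q|^2\,\ce(L)+O(1).
\]
We divide by $\log L$ and take the lower limit. Since $\ce$ is nondecreasing, the restriction to integers does not change the value of $\fe$. This proves the lemma with $C_0=C_1/c_0$.
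\end{proof}

We are now ready for our main result.

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:noise} and \ref{hyp:signal}, and suppose that $\fe=0$. Then
\begin{equation}\label{eq:kunita}
\bigcap_{n\ge1}\big(\cx_{\le-n}\vee\cz_{\le0}\big)=\cz_{\le0}\quad\text{up to null sets},
\end{equation}
and the filter is stable. The condition $\fe=0$ holds if $g(\om)/|\om|\to\infty$ as $\om\to0$, and in particular if $N$ is a fractional Brownian motion with $H\in(0,1)$.
\end{theorem}

\begin{proof}
Let $f$ be an $\cx_{[-m,0]}$-measurable function with values in $[0,1]$, and let
\[
\psi=\EE[f|\cg_0]-\EE[f|\cz_{\le0}].
\]
We fix a $\cg_0$-measurable version with $|\psi|\le1$. Set $\xi=f\psi$, so that $\EE\xi=\EE\psi^2$, and write $f_j,\psi_j,\xi_j$ for the shifted functions. We will show that $\psi=0$.

\smallskip\noindent\emph{Step 1: Construction of a wall.}
Given $(X,N)$, draw $X'=(X'_t)_{t\ge0}$ from the conditional law of $X_{\ge0}$ given $U_{\ge0}$. Then $h(X')=U$ a.e.\ on $[0,\infty)$. Fix $n$, and set
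\[
\mu=\Law(X_{\le-n},X_{\ge0}),\qquad\nu=\Law(X_{\le-n},X').
\]
The path $X'$ is obtained from $X_{\ge0}$ through a Markov kernel which preserves the law of $X_{\ge0}$. Hence both $\mu$ and $\nu$ are within $\beta(n)$ of the product of their common marginals, and $\|\mu-\nu\|\le2\beta(n)$.

Accept the pair $(X_{\le-n},X')$ with probability equal to the value of $d(\mu\wedge\nu)/d\nu$ at this pair. Rejection has probability at most $2\beta(n)$, and in that case we set $\tilde X=X$. In case of acceptance, we let $\tilde X$ coincide with $X$ on $(-\infty,-n]$ and with $X'$ on $[0,\infty)$. We then fill the gap according to the conditional law of the signal given its values outside $(-n,0)$. Since $\mu\wedge\nu\le\mu$, this is well defined and
\[
\Law(\tilde X)\le2\Law(X).
\]
This bound gives property (iii) of Definition \ref{def:wall}, as well as the moment condition in (ii). The other properties hold by construction, so $\tilde X$ is a wall.

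\smallskip\noindent\emph{Step 2: Behavior beyond the wall.}
The function $\psi_j$ is $\cx_{\le-n}\vee\cz_{\le j}$-measurable, and thus $\psi_j(\tilde X,Z)=\psi_j(X,Z)$. For $j\ge m$ it follows that
\[
\EE\,\xi_j(\tilde X,Z)\le\EE\big[f_j(X')\,\psi_j(X,Z)\big]+2\beta(n).
\]
By the definition of $X'$, stationarity and martingale convergence,
\[
\EE\big[f_j(X')\,\psi_j(X,Z)\big]=\EE\big[\EE[f\mid U_{\ge-j}]\,\psi\big]\longrightarrow\EE\big[\EE[f\mid U]\,\psi\big].
\]
This limit is zero, because Proposition \ref{prop:output} gives $\EE[\psi\mid\sigma(U)\vee\cz_{\le0}]=\EE[\psi|\cz_{\le0}]=0$.

\smallskip\noindent\emph{Step 3: Conclusion.}
Since $\fe=0$, Lemma \ref{lem:wall} yields $\EE\psi^2\le2\beta(n)$ for every $n$, so that $\psi=0$. By a monotone class argument, $\PP(F|\cg_0)=\PP(F|\cz_{\le0})$ for all $F\in\cx_{\le0}\vee\cz_{\le0}$. Taking $F\in\cg_0$ proves \eqref{eq:kunita}, and stability follows from Lemma \ref{lem:crit}.

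Finally, if $g(\om)\ge M\om$ near $0$, then $\ce(L)\le M^{-1}\log L+O(1)$. This proves the last assertion.
\end{proof}

\section{Asymptotic stability: A phase transition at the threshold}

We now show that Theorem \ref{thm:main} does not extend to $1/f$ noise. Our signal is a continuous time relative of Blackwell's example \cite{Bl}; see also \cite[Example 2.1]{RvH}.

Let $(J_t)_{t\in\RR}$ increase by one at the points of a Poisson process of unit rate, with $J_0$ uniform on $\{0,1\}$ and independent of these points. Then $\sigma_t=(-1)^{J_t}$ is the random telegraph process. The signal records its last unit of time, and the sensor counts the sign changes:
\begin{equation}\label{eq:example}
X_t=(\sigma_{t+s})_{-1<s<0}\in L^2(-1,0),\qquad h(X_t)=\la\cdot\#\{\text{sign changes of }X_t\},
\end{equation}
where $\la>0$. The process $X$ is stationary and Markov, with $\beta(t)\le e^{-2(t-1)}$ for $t\ge1$. We have $U_t=\la(J_t-J_{t-1})$ for a.e.\ $t$, so Hypothesis \ref{hyp:signal} holds for every $\ka<\frac12$.

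\begin{theorem}\label{thm:phase}
Let $d=1$. Assume Hypothesis \ref{hyp:noise}, and suppose that for some $\alpha\in[0,1)$,
\begin{equation}\label{eq:upper}
g(\om)\le C\min(|\om|,|\om|^\alpha),\qquad\om\in\RR.
\end{equation}
Then the following statements hold for the model \eqref{eq:example}.

(a) There is $\la_c\in[0,\infty)$ such that the filter is stable for $0<\la<\la_c$ and unstable for $\la>\la_c$.

(b) If $\fe<\infty$, for instance if $g(\om)\ge c|\om|$ near $0$, then $\la_c\ge(C_0\fe)^{-1/2}>0$.

(c) Let $\PP'=\PP(\,\cdot\mid X_0\equiv1)$, and let $\pi'$ be the corresponding filter. For all sufficiently large $\la$,
\[
\liminf_{t\to\infty}\EE'\|\pi'_t-\pi_t\|\ge\tfrac25 .
\]
\end{theorem}

Before giving the proof, let us record the characterization announced in the introduction.

\begin{cor}\label{cor:iff}
Assume Hypothesis \ref{hyp:noise}. Suppose that $g(\om)\le C(1+|\om|)^\alpha$ for some $\alpha<1$, and that $\ell=\lim_{\om\to0}g(\om)/|\om|$ exists in $[0,\infty]$. Then the filter is stable for every pair $(X,h)$ satisfying Hypothesis \ref{hyp:signal} if and only if $\ell=\infty$.
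\end{cor}

\begin{proof}
If $\ell=\infty$, apply Theorem \ref{thm:main}. Otherwise \eqref{eq:upper} holds, and we apply Theorem \ref{thm:phase} to the first coordinate, the other coordinates of $h$ being zero.
\end{proof}

\subsection{Reconstruction at high gain}

Set $\Theta_t=\int_{t-1}^tJ_s\,ds$, so that
\[
Z_t=\la(\Theta_t-\Theta_0)+N_t .
\]
The variable $\Theta_t$ is equal to $J_{t-1}$ plus the sum of the ages of the Poisson points in $(t-1,t]$. This has two consequences. First, $\Theta_t$ modulo $2$ is a function of $X_t$, and it is shifted by $1$ when $X_t$ is replaced by $-X_t$. Second, the variables $e^{2\pi\ii\Theta_k}$, $k\in\ZZ$, are i.i.d., with a law which is invariant under conjugation and has mean $e^{-1}$.

\begin{prop}\label{prop:rec}
Assume \eqref{eq:upper}. There are $K$ and $\la_0$ with the following property. For all $\la\ge\la_0$ and $t\ge K$, there is an $\RR/2\ZZ$-valued function $\hat\Theta$ of $Z_{[0,t]}$ and of an auxiliary random vector $\eta$, independent of $(X,N)$, such that
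\[
\PP\big(\dist(\hat\Theta,\Theta_t-\Theta_0)<\tfrac12\big)\ge0.99,
\]
where $\dist$ is the distance in $\RR/2\ZZ$.
\end{prop}

\begin{proof}
We will choose a large integer $K$ first, and then $\la_0$. No constant depends on $t$.

\smallskip\noindent\emph{Step 1: A planar graph of averages.}
A \emph{node} of level $j\ge0$ is a pair $v=(j,x)$, with $x\in K^j\ZZ$, whose block $\{x,\dots,x+K^j-1\}$ is contained in $[0,t]$. If $j\ge1$, the \emph{children} of $v$ are the $K$ nodes of level $j-1$ whose blocks partition that of $v$. This turns the nodes into a forest. Let $a_v$ be the average of $N_k/\la-\Theta_0$ over the integers $k$ in the block of $v$.

We also define a graph $G$. Its vertices are the nodes of level at least $1$. Its edges join $(j,x)$ to $(j,x+K^j)$ and to $(j+1,x)$, whenever these are nodes. The level of an edge is the larger of the levels of its endpoints. The graph is connected and its degrees are at most $4$. Drawing $(j,x)$ at the point $(x,j)$ shows that it is planar, and that its bounded faces are rectangles with $K+3$ edges.

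Let $v_0$ and $v_1$ be the first and the last vertex of level $1$. They are joined by the edges of level $1$, all of which border the outer face. They are also joined by a path $\mathcal P$ with at most $2K+2$ edges of each level: start from $v_1$, go up whenever possible and left otherwise, and at the end go down along $x=0$.

\smallskip\noindent\emph{Step 2: A covariance bound.}
Consider the Gaussian vector of the differences $a_w-a_v$, indexed by all child-parent pairs and all horizontal edges of $G$. We claim that its covariance matrix is bounded by
\begin{equation}\label{eq:cov}
\tau^2\,\mathrm{Id},\qquad\text{where }\tau=C_K/\la .
\end{equation}
Let $e=(w,v)$ be such a pair, and let $j$ be the larger of its two levels. Summation by parts gives $a_w-a_v=\la^{-1}\sum_kb_e(k)(N_{k+1}-N_k)$. Here $b_e$ is the difference of the distribution functions of the uniform laws on the two blocks. It is supported by an interval of length at most $2K^j$, it is bounded by $1$, and its discrete gradient is bounded by $K^{1-j}$. At a given level these supports overlap at most $CK$ times.

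Given real coefficients $(u_e)$, let $B_j$ be the sum of $u_eb_e$ over the pairs of level $j$, and let $s_j^2$ be the corresponding sum of $u_e^2$. Then
\[
\|B_j\|_{\ell^2}\le C_KK^{j/2}s_j,\qquad\|\nabla B_j\|_{\ell^2}\le C_KK^{-j/2}s_j .
\]
By \eqref{eq:upper}, the spectral density of $(N_{k+1}-N_k)_{k\in\ZZ}$ satisfies
\[
4\sin^2(\om/2)\sum_{k\in\ZZ}\frac{g(\om+2\pi k)}{(\om+2\pi k)^2}\le C|\om|,\qquad|\om|\le\pi .
\]
For $j\le l$, the covariance of $\sum_kB_j(k)(N_{k+1}-N_k)$ and $\sum_kB_l(k)(N_{k+1}-N_k)$ is thus bounded in absolute value by
\[
C\|B_j\|_{\ell^2}\|\nabla B_l\|_{\ell^2}\le C_KK^{-(l-j)/2}s_js_l .
\]
Summing over $j$ and $l$ proves \eqref{eq:cov}.

\smallskip\noindent\emph{Step 3: Estimating the averages modulo one.}
By \eqref{eq:cov}, there is a centered Gaussian vector $\eta$, independent of $(X,N)$, such that the variables
\[
\gamma_w=a_w-a_{\mathrm{parent}(w)}+\eta_w
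\]
are i.i.d.\ with law $\mathcal N(0,\tau^2)$. They are independent of $X$, since $\Theta_0$ cancels in the differences. Write $\operatorname{ph}(z)=z/|z|$. Starting from $z_{(0,k)}=e^{2\pi\ii Z_k/\la}$, define recursively
\[
z_v=\operatorname{ph}\Big(\sum_{w\text{ child of }v}z_w\,e^{2\pi\ii\eta_w}\Big).
\]
The errors $r_v=z_ve^{-2\pi\ii a_v}$ then satisfy
\[
r_{(0,k)}=e^{2\pi\ii\Theta_k},\qquad r_v=\operatorname{ph}\Big(\sum_{w\text{ child of }v}\zeta_w\Big),\qquad\text{where }\zeta_w=r_we^{2\pi\ii\gamma_w}.
\]
The sums are almost surely nonzero. The law of $\zeta_w$ depends only on the level of $w$ and is invariant under conjugation. The variables $\zeta_w$ attached to disjoint subtrees are independent.

Call a vertex $v$ \emph{bad} if $|\arg r_v|>\pi/4$. Set $p=4e^{-(K-1)/1600}$, and take $K$ and $\la$ so large that $p\le\frac1{600}$ and $e^{-2\pi^2\tau^2}\ge\frac34$. We claim that $\EE\zeta_w\ge\frac14$ at all levels. At level $0$ we have $\EE\zeta_w\ge\frac{3}{4e}>\frac14$. Assume the claim for the children of $v$, and fix any $K-1$ of them. By Hoeffding's inequality, the mean of their variables $\zeta_w$ is within $\frac1{20}$ of its expectation with probability at least $1-p$. On that event, the sum over all $K$ children divided by $K-1$ is within $\frac1{10}$ of a real number at least $\frac14$, and so $v$ is not bad. Hence $\EE r_v\ge(1-p)/\sqrt2-p\ge\frac12$, which gives the claim at the next level.

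In particular, each vertex is bad with probability at most $p$. Moreover, for every set $S$ of vertices,
\begin{equation}\label{eq:bad}
\PP(\text{all vertices of $S$ are bad})\le p^{|S|/2}.
\end{equation}
Indeed, the forest induced on $S$ by the ancestor relation has no more branching vertices than leaves. Thus at least half of the vertices $v\in S$ have at most one child whose subtree meets $S$. For each such $v$, choose $K-1$ children whose subtrees avoid $S$. All the chosen subtrees are disjoint, so the corresponding deviation events are independent. This proves \eqref{eq:bad}.

\smallskip\noindent\emph{Step 4: Lifting modulo two.}
A \emph{lift} is a map $A$ from the vertices of $G$ to $\RR/2\ZZ$ such that $e^{2\pi\ii A_v}=z_v$ for all $v$. It \emph{violates} an edge $\{v,w\}$ if $\dist(A_v,A_w)\ge\frac12$. Let $A$ be a lift which violates as few edges as possible, chosen by a deterministic rule from $(z_v)$. We compare it with the unobservable lift
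\[
A^*_v=a_v+\frac{\arg r_v}{2\pi}\pmod 2,\qquad\arg r_v\in(-\pi,\pi].
\]
The lift $A^*$ violates $\{v,w\}$ only if one of the endpoints is bad or $|a_v-a_w|\ge\frac14$.

Suppose that $A_{v_1}-A_{v_0}\ne A^*_{v_1}-A^*_{v_0}$. The edges across which $A-A^*\in\{0,1\}$ changes then separate $v_0$ from $v_1$, so they contain a minimal separating set $\Gamma$. Along each edge of $\Gamma$, the increments of $A$ and $A^*$ differ by $1$, and hence one of the two lifts violates that edge. Adding $1$ to $A$ on one side of $\Gamma$ replaces its increments on $\Gamma$ by those of $A^*$, and changes no other increment. By the minimality of $A$, at least half of the edges of $\Gamma$ are violated by $A^*$.

Let us count the possible sets $\Gamma$ with $m$ edges. Such a set is a simple cycle of the dual graph, and it contains an edge of level $1$, so it passes through the outer face. Its edges can therefore be listed, starting at level $1$, in such a way that consecutive edges share a bounded face. In particular, all their levels are at most $m$. One of them belongs to $\mathcal P$. Choosing this edge, then its rank in the list, and then the other edges one by one, we find at most
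\[
(2K+2)\,m\cdot m\cdot(2K+4)^{m-1}\le(CK)^m
\]
possibilities, with $C$ an absolute constant.

Fix one of these sets, and assume that $A^*$ violates half of its edges. Then either at least $m/4$ of its edges satisfy $|a_v-a_w|\ge\frac14$, or at least $m/16$ of their endpoints are bad. For the first event, we sum over the subsets of $\Gamma$ and over the signs, and apply \eqref{eq:cov} to the signed sum of the differences. For the second one, we sum over the subsets of endpoints and apply \eqref{eq:bad}. We obtain
\[
\PP\big(A_{v_1}-A_{v_0}\ne A^*_{v_1}-A^*_{v_0}\big)\le\sum_{m\ge1}(4CK)^m\Big(e^{-m/(128\tau^2)}+p^{m/32}\Big).
\]
Since $p$ is exponentially small in $K$, this is at most $\frac1{300}$ if $K$, and then $\la$, are large enough.

\smallskip\noindent\emph{Step 5: The estimator.}
Set $\hat\Theta=Z_t/\la-(A_{v_1}-A_{v_0})$ modulo $2$. With probability at least $1-2p$, neither $v_0$ nor $v_1$ is bad, and then $A^*_{v_1}-A^*_{v_0}$ is within $\frac14$ of $a_{v_1}-a_{v_0}$. The blocks of $v_0$ and $v_1$ lie within $2K$ of $0$ and $t$ respectively. Hence $a_{v_1}-a_{v_0}-N_t/\la$ is centered with variance at most $C_K/\la^2$. For large $\la$, its absolute value is less than $\frac14$ with probability at least $1-\frac1{300}$. Combining these events with Step 4 completes the proof.
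\end{proof}

\subsection{The critical gain}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
We use throughout that $(-X,Z)$ has the same law as $(X,Z)$.

Let us start with (c). Let $B$ be the set of states $X_t$ for which $\dist(\Theta_t,\hat\Theta)<\frac12$. The sets $B$ and $-B$ are disjoint and $\pi_t$ is symmetric, so $\pi_t(B)\le\frac12$. The event $\{X_0\equiv1\}$ has probability $1/(2e)$, and $\Theta_0=0$ on this event. Since $\eta$ is independent of $(X,Z)$, Proposition \ref{prop:rec} gives
\[
\EE'\,\pi'_t(B)=\PP'(X_t\in B)\ge1-\frac{2e}{100}>\frac9{10},\qquad t\ge K .
\]
This proves (c). By Lemma \ref{lem:change}, the filter is unstable for large $\la$.

We turn to (a). The Poisson points are almost surely the upward jumps of $U$. Hence every even function of $X_0$ is $\sigma(U)$-measurable, and Proposition \ref{prop:output} shows that even functions satisfy the criterion of Lemma \ref{lem:crit}. For odd $f$, symmetry gives $\EE[f(X_0)|\cz_{\le0}]=0$. The filter is therefore stable if and only if
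\begin{equation}\label{eq:odd}
\big\|\EE[f(X_0)|\cg_0]\big\|_{L^2}=\lim_{n\to\infty}\big\|\EE[f(X_0)\mid\cx_{\le-n}\vee\cz_{\le0}]\big\|_{L^2}
\end{equation}
vanishes for every bounded odd $f$. If $\la<\la'$, the normalized observation $Z/\la$ at gain $\la$ can be produced from the normalized observation at gain $\la'$ by adding an independent copy of $(\la^{-2}-\la'^{-2})^{1/2}N$. Thus \eqref{eq:odd} is nondecreasing in $\la$, which proves (a).

Finally, we prove (b). Suppose that the filter is unstable at gain $\la$. Choose a bounded odd $f$ such that $\psi=\EE[f(X_0)|\cg_0]$ is not zero, fix a $\cg_0$-measurable version of $\psi$, and set $\psi_j=\psi\circ\theta_j$. The signal and the increments of the noise are independent and mixing, so $\theta_1$ is ergodic. Since $\EE[f(X_0)\psi]=\EE\psi^2>0$, the function
\[
\xi=\operatorname{sign}\Big(\sum_{j=-m}^0f(X_j)\,\psi_j\Big)
\]
satisfies $\EE\xi>\frac12$ for $m$ large enough.

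Now let $T$ be uniform on $(-2,-1)$ and independent of $(X,N)$. Let $\tilde X$ be the signal obtained by changing the sign of $\sigma$ on $[T,\infty)$, that is, by adding a Poisson point at $T$. The density of $\Law(\tilde X)$ with respect to $\Law(X)$ is the number of sign changes in $(-2,-1)$, and $h(X)-h(\tilde X)=-\la\one_{(T,T+1)}$. Hence $\tilde X$ is a wall with charge $-\la$. We have $\tilde X_t=-X_t$ for $t\ge0$, while $\psi_j(\tilde X,Z)=\psi_j(X,Z)$ for all $j$. Therefore $\xi_j(\tilde X,Z)=-\xi_j(X,Z)$ for $j\ge m$, and Lemma \ref{lem:wall} yields
\[
1<2\,\EE\xi\le C_0\,\fe\,\la^2 .
\]
This proves (b).
\end{proof}

\begin{remark}
The instability is not caused by a locally degenerate observation. By Lemma \ref{lem:CM}, on every bounded interval the law of $Z$ given $X$ is equivalent to the law of $N$. Nor is it caused by slow mixing of the signal, which is uniformly ergodic.
\end{remark}

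\section{Application to anticipative filtering}

We finally return to the problem of \cite{LLT}, in which the initial state depends on the observation noise. Let $X$ be a time homogeneous Markov process with laws $(P_x)_{x\in E}$, whose stationary version satisfies Hypothesis \ref{hyp:signal}. We assume that for every $x\in E$,
\begin{equation}\label{eq:markov}
\lim_{t\to\infty}\|P_x(X_t\in\cdot)-\rho\|=0,\qquad\text{and}\qquad P_x\big(\|U\one_{(0,t]}\|_\ka<\infty\big)=1\ \text{ for all }t>0 .
\end{equation}
For a probability $\nu$ on $E$, let $\PP^\nu$ be the classical model, in which $X_0$ has law $\nu$ and $X$ is independent of $N$. We denote its filter by $\pi^\nu$. In an \emph{anticipative model} $\PP'$, the noise keeps its law and $X$ has law $P_{X_0}$ given $(X_0,N)$, but $X_0$ and $N$ need not be independent.

\begin{cor}\label{cor:ant}
Assume Hypotheses \ref{hyp:noise} and \ref{hyp:signal}, condition \eqref{eq:markov}, and $\fe=0$. Let $\PP'$ be an anticipative model under which the law of $(X_0,N)$ is absolutely continuous with respect to the product of its marginals, and let $\pi'$ be its filter. Then for every probability $\nu$ on $E$,
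\[
\lim_{t\to\infty}\EE'\|\pi'_t-\pi^\nu_t\|=0 .
\]
\end{cor}

\begin{proof}
By \eqref{eq:markov}, a signal started from $\nu$ can be coupled with a stationary one, independently of $N$, so that they coincide on $[s,\infty)$ with a probability tending to $1$ as $s\to\infty$. Given two such coinciding paths, the two observations have equivalent laws on $[0,\infty)$, by Lemma \ref{lem:CM}. It follows that $\PP^\nu$ is admissible. Letting $s\to\infty$, it also follows that $\PP^\nu$ and $\PP$ are equivalent on $\cz_{\ge0}$.

Let $\mu$ be the law of $X_0$ under $\PP'$. Our assumption implies $\PP'\ll\PP^\mu$. Hence $\PP'$ is admissible too, and $\PP'\ll\PP^\nu$ on $\cz_{\ge0}$. Theorem \ref{thm:main} and Lemma \ref{lem:change} give
\[
\EE'\|\pi'_t-\pi_t\|\to0,\qquad\EE^\nu\|\pi^\nu_t-\pi_t\|\to0 .
\]
The second convergence concerns bounded $\cz_{\ge0}$-measurable variables, so it also holds under $\PP'$. We conclude by the triangle inequality.
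\end{proof}

\begin{remark}
Consider the system $dX_t=a(X_t)\,dt+dW_t$ of \cite{LLT}, with $W$ independent of $(X_0,N)$. Assume that $a$ is locally Lipschitz with polynomial growth, that $\langle a(x),x\rangle\le C-c|x|^2$, and that $h$ is Lipschitz. Let $N$ be a fractional Brownian motion with any $H\in(0,1)$, and let $(X_0,N)$ be jointly Gaussian. Then Corollary \ref{cor:ant} applies as soon as the conditional covariance of $X_0$ given $N$ is nonsingular. The correlation between $X_0$ and the increments of $N$ need not be smooth or compactly supported. The corollary does not cover singular couplings, such as a nonconstant initial state which is a function of the noise.
\end{remark}

\end{document}
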